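# Exact predictive bound analysis for dominating columns, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract** The predictive bound analysis of Gamrath, Koch, Martin, Miltenberger and Weninger tightens bounds in a mixed integer program (MIP) using two continuous variables, one of which dominates the other. We extend it to arbitrarily many columns that dominate, or are dominated by, the column of a given variable. Suppose that these variables are all continuous, in which case their columns may be scaled, or all integer with unscaled columns. Given any convex set containing the activities of the remaining columns, we determine exactly which values the variable can take in an optimal solution selected by a fixed lexicographic rule. The resulting bounds are best possible for these data and this rule, and hold for all variables at once. For ordinary activity ranges they have a closed form. For unscaled dominance between variables of different types we obtain bounds within one unit of the best possible, and show that achieving any smaller constant is NP-hard.

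**Mathematics Subject Classification** Primary 90C11 · 90C10; Secondary 90C31 · 90C60

## 1 Introduction

Presolving simplifies a mixed integer program before the branch-and-bound search begins. Many of its methods examine a few columns in full and summarize all others by their minimal and maximal row activities. They may discard feasible solutions as long as an optimal one survives. Such methods are usually stated as sufficient conditions, which leaves open how much more could be deduced from the same data. We answer this question for bounds derived from dominating columns.

Activity-based bound tightening goes back to Brearley et al. [5] and was developed for MIPs by Savelsbergh [16]. Andersen and Andersen [3] used dominated columns in linear programming, while Babayev and Mardanov [4] and Zhu and Broughan [18] compared columns to eliminate integer variables. Our starting point is Theorem 3 of Gamrath et al. [8], which derives six bounds from one dominance relation between two continuous variables. Adelgren and Gupte [2] carried this reasoning over to several objectives. Achterberg et al. [1] describe dual bound strengthening and pairwise dominance with negated columns and implied bounds, see also PaPILO [10], and Gemander et al. [9] added further two-column methods. More recently, Wang et al. [17] combined dual fixing with probing, and Chen et al. [6] propagated a constraint together with variable implications.

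Some results use many dominance relations together. Dantzig's solution of the continuous knapsack problem [7] is the one-row prototype of our formula. For the binary multiobjective knapsack problem, Jorge et al. [13] fix an item using the weights of all items that dominate it or that it dominates. Dominance between binary variables also yields implications [12], and propagating these as in [6] gives, in the binary case, the part of our bounds that rests on minimal activities. We know of no earlier result that determines the best bounds obtainable from dominance in a general MIP. Without structure, finding the range of a linear function over the optimal solutions of a linear program with interval right-hand side is NP-hard [15].

After fixing notation in Sect. 2, we prove the main result in Sect. 3. For continuous variables, and for integer variables with unscaled columns, it gives the exact range of a variable in terms of all columns comparable with it. It contains [8, Theorem 3], and it solves instances on which no method that sees a third of the columns and the activity ranges of the rest can change a single bound. Section 4 treats mixed types with an additive error. Section 5 shows that for continuous variables a fixed number of bounded, incomparable continuous columns can also be handled exactly. Section 6 proves that each restriction in the main result separates it from an NP-hard problem, and Sect. 7 concludes.

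## 2 Notation and basics

We study the problem

$$
\min\{c^Tx \mid Ax\le b,\ \ell\le x\le u,\ x_k\in\mathbb Z \text{ for } k\in I\} \tag{1}
$$

with $A\in\mathbb R^{m\times n}$. Bounds may be infinite, and finite bounds of integer variables are integral. An equation is written as two inequalities. Column $k$ of $A$ is $A_{\cdot k}$, and $e_k$ is the $k$-th unit vector. We set $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Statements about computation refer to rational data.

Reductions that each preserve some optimal solution can together destroy all of them, see [17] for examples. We use the standard remedy of breaking ties once and for all. Fix a matrix $T$ with $n$ columns and rank $n$, and write $x\lhd x'$ if $(c^Tx,Tx)$ is lexicographically smaller than $(c^Tx',Tx')$. This is a translation-invariant total order, and $\{d\mid d\lhd0\}$ is closed under addition and positive scaling. Vectors indexed by a subset of the variables are compared after padding with zeros.

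The *least solution* of a problem is its $\lhd$-smallest feasible point. It is optimal. It exists if the set of optimal solutions is nonempty and bounded. It also exists if that set is nonempty, $\ell$ is finite, and the first row of $T$ is positive.

A vector $d$ is *improving* if $Ad\le0$ and $d\lhd0$. We call $x_j$ *rising* if $e_j\lhd0$ and *falling* otherwise. Thus $x_j$ is rising if $c_j<0$ and falling if $c_j>0$. Replacing $x_j$ by $-x_j$ exchanges the two cases.

## 3 Sets of dominating columns

Fix an index $j$ and put $a=A_{\cdot j}$. Let $D=\mathbb Z$ if $j\in I$ and $D=\mathbb R$ otherwise. We write $\lfloor\cdot\rfloor_D$ and $\lceil\cdot\rceil_D$ for rounding to $D$, which leaves $\pm\infty$ unchanged. The projection onto the bounds of $x_j$ is

$$\pi(t)=\min\{u_j,\max\{\ell_j,t\}\}.$$

We shall repeatedly use that

$$
\pi(t)>\ell_j\ \Rightarrow\ \pi(t)\le t,\qquad \pi(t)<u_j\ \Rightarrow\ \pi(t)\ge t. \tag{2}
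$$

An *interval of $D$* is the intersection of $D$ with a real interval.

### 3.1 Dominance relation

**Definition 1** A variable $x_k$, $k\ne j$, is *comparable* with $x_j$, with *anchor* $z_k\in\mathbb R$ and *rate* $\lambda_k\neq0$, if

(i) $z_k=\ell_k$ and $d^k=\lambda_ke_j-e_k$ is improving, or

(ii) $z_k=u_k$ and $d^k=\lambda_ke_j+e_k$ is improving.

Let $G$ index any set of comparable variables, each with a chosen anchor and rate. We call $G$ *matching* if the variables in $G\cup\{j\}$ are all continuous, or if they are all integer and all rates are $\pm1$.

In [8], $x_k$ dominates $x_i$ if they have the same type, $c_k\le c_i$ and $A_{\cdot k}\le A_{\cdot i}$. For finite anchors, a variable dominated by $x_j$ is case (i) with rate $1$, and a variable dominating $x_j$ is case (ii) with rate $-1$. One order $\lhd$ accommodates all these relations. To obtain it, order variables with identical costs and columns arbitrarily, and let the first row of $T$ list the positions in a linear extension. The other cases of Definition 1 allow negated and scaled columns.

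*Example 1*

$$
\begin{aligned}
\min\ & -5x_1-4x_2-3x_3-2x_4-x_5-x_6\\
\text{s.t. }& 2x_1+x_2+2x_3+3x_4+2x_5+4x_6\le18\\
& x_1+2x_2+2x_3+2x_4+3x_5-2x_6\le17\\
& x_1,\dots,x_5\in[0,4],\quad x_6\in\{0,1\}
\end{aligned}
$$

For $j=3$ the set $G=\{1,2,4,5\}$ is matching, with anchors $z_1=z_2=4$ and $z_4=z_5=0$.

We now make precise what can be deduced from the columns in $G\cup\{j\}$. Let $N$ be the set of all other indices, and define the *conditional activity*

$$
h(x)=\sum_{k\in G}A_{\cdot k}z_k+\sum_{k\in N}A_{\cdot k}x_k .
$$

**Definition 2** For $h\in\mathbb R^m$, the *local problem* $P(h)$ has variables $y_k$, $k\in G\cup\{j\}$, with the costs, bounds and types of (1), and the constraints

$$
a\,y_j+\sum_{k\in G}A_{\cdot k}(y_k-z_k)+h\le b .
$$

For $H\subseteq\mathbb R^m$ let

$$
V(H)=\{y_j\mid y\text{ is the least solution of }P(h)\text{ for some }h\in H\}.
$$

If $x^*$ is the least solution of (1), its restriction to $G\cup\{j\}$ is the least solution of $P(h(x^*))$. Hence

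$$
h(x^*)\in H\quad\Rightarrow\quad x_j^*\in V(H). \tag{3}
$$

Conversely, consider a method that knows only $b$, the set $H$, and the columns, costs, bounds and types of $G\cup\{j\}$. For any $h\in H$, it cannot distinguish (1) from a MIP whose remaining variables and constraints force the conditional activity to equal $h$. So it cannot exclude any value in $V(H)$ if it is to preserve least solutions. In this sense $V(H)$ is the best possible conclusion about $x_j$.

The key to computing $V(H)$ is that $P(h)$ has a relaxation in a single variable. Define

$$
F(h)=\{t\in\mathbb R\mid at+h\le b\},\qquad \varphi(h)=\min_{r:\,a_r>0}\frac{b_r-h_r}{a_r}.
$$

If $F(h)$ is nonempty, it is a closed interval with supremum $\varphi(h)$. Let $\bar y(t)$ be the point with $j$-th coordinate $t$ and all variables of $G$ at their anchors.

**Lemma 1** *Let $x_j$ be rising and let $y$ be feasible for $P(h)$. Put $\xi_k=|y_k-z_k|$ for $k\in G$, and*

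$$
S^+=\sum_{k\in G,\ \lambda_k>0}\lambda_k\xi_k,\qquad S^-=\sum_{k\in G,\ \lambda_k<0}|\lambda_k|\xi_k,\qquad v=y_j+S^+-S^- .
$$

(i) *We have $v\in F(h)$ and $\bar y(v)\unlhd y$.*

(ii) *If $t\in D\cap[\ell_j,u_j]$ and $v\le t\le\varphi(h)$, then $\bar y(t)$ is feasible and $\bar y(t)\unlhd y$.*

(iii) *Call a nonzero $\eta\in\mathbb R^G$ an* exchange *if $0\le\eta\le\xi$, $\eta_k\in\mathbb Z$ for $k\in G\cap I$, and $y_j+\sum_{k\in G}\lambda_k\eta_k\in D\cap[\ell_j,u_j]$. If $y$ is the least solution, there is no exchange.*

*Proof* (i) We have $\bar y(v)=y+\sum_{k\in G}\xi_kd^k$, and every $d^k$ is improving.

(ii) By (i), $t\in F(h)$. Anchors respect bounds and integrality, so $\bar y(t)$ is feasible. Moreover, $\bar y(t)=\bar y(v)+(t-v)e_j\unlhd\bar y(v)\unlhd y$.

(iii) For an exchange $\eta$, consider $y'=y+\sum_{k\in G}\eta_kd^k$. Each $y'_k$, $k\in G$, lies between $y_k$ and $z_k$, so $y'$ satisfies all bounds and integrality conditions. Since $y'-y$ is improving, $y'$ is feasible and $y'\lhd y$. □

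### 3.2 Exact bound analysis

For $H\subseteq\mathbb R^m$ define

$$
R=\{\varphi(h)\mid h\in H,\ F(h)\ne\emptyset\},\qquad
\Phi=\{\lfloor\varphi(h)\rfloor_D\mid h\in H,\ F(h)\cap D\ne\emptyset\}.
$$

These sets depend only on $a$, $b$, $D$ and $H$. They coincide if $x_j$ is continuous.

**Lemma 2** *Let $H$ be convex and let $a$ have a positive entry. Then $R$ is an interval, $R\cap D\subseteq\Phi$, and $\Phi$ is an interval of $D$.*

*Proof* The set $\{h\in H\mid F(h)\ne\emptyset\}$ is a projection of a convex set, and $\varphi$ is finite and continuous. Hence $R$ is an interval. If $F(h)\neq\emptyset$, then $\varphi(h)\in F(h)$, which gives $R\cap D\subseteq\Phi$.

Now let $t_1<t<t_2$ with $t\in D$ and $t_1,t_2\in\Phi$, obtained from $h^1,h^2\in H$. Then $\varphi(h^1)<t<\varphi(h^2)$, so $t\in R\cap D\subseteq\Phi$. □

We can now state the main result. Its first part expresses the value of $x_j$ by a formula, even when solving $P(h)$ itself is hard.

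**Theorem 1** *Let $x_j$ be rising and let $G$ be matching.*

(i) *If $y$ is the least solution of $P(h)$, then $F(h)\cap D\neq\emptyset$ and*
$$
y_j=\pi\bigl(\lfloor\varphi(h)\rfloor_D\bigr).
$$

(ii) *If $H$ is convex and $V(H)\ne\emptyset$, then $V(H)=\pi(\Phi)$, and this set is an interval of $D$.*

(iii) *If $c_j<0$ and $c^Td^k<0$ for all $k\in G$, then* (i) *holds for every optimal solution of $P(h)$.*

*Proof* (i) We use the notation of Lemma 1. First,

$$
y_j>\ell_j\ \Rightarrow\ S^-=0,\qquad y_j<u_j\ \Rightarrow\ S^+=0. \tag{4}
$$

Indeed, suppose that $\xi_k>0$ for a rate of the sign in question. Then the vector with the single nonzero entry $\eta_k=\varepsilon$ is an exchange, where $\varepsilon=1$ in the integer case and $\varepsilon>0$ is small in the continuous case.

Since $G$ is matching, $v\in D$. Thus $v\in F(h)\cap D$ and $v\le f:=\lfloor\varphi(h)\rfloor_D$.

Suppose $y_j>\pi(f)$. Then $y_j>\ell_j$, so $y_j\le v$ by (4). Also $\pi(f)<u_j$, so $f\le\pi(f)$ by (2). Together these give $y_j\le v\le f\le\pi(f)$, a contradiction.

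Suppose $y_j<\pi(f)$. Then $y_j<u_j$, so $v\le y_j$ by (4). Also $\pi(f)>\ell_j$, so $\pi(f)\le f$ by (2). Choose $t\in D$ with $y_j<t\le\pi(f)$. By Lemma 1(ii), $\bar y(t)$ is feasible and $\bar y(t)\unlhd y$. As $\bar y(t)\ne y$, this is again a contradiction.

(ii) Part (i) gives $V(H)\subseteq\pi(\Phi)$. If $a\le0$, then $\pi(\Phi)=\{u_j\}$ and we are done. Otherwise $\Phi$ is an interval of $D$ by Lemma 2.

Let $t\in\Phi\cap[\ell_j,u_j]$ be obtained from $h\in H$. Then $t$ is the largest element of $F(h)\cap D$, so $\bar y(t)$ is feasible for $P(h)$. For any feasible $y$ we have $v\in F(h)\cap D$, hence $v\le t$, and Lemma 1(ii) gives $\bar y(t)\unlhd y$. Therefore $\bar y(t)$ is the least solution, and

$$
\Phi\cap[\ell_j,u_j]\ \subseteq\ V(H)\ \subseteq\ \pi(\Phi). \tag{5}
$$

Recall that finite bounds of $x_j$ belong to $D$. If $\Phi$ meets $[\ell_j,u_j]$, the outer sets in (5) are therefore equal. If not, $\Phi$ lies on one side of $[\ell_j,u_j]$. Then $\pi(\Phi)$ is a single point and equals its nonempty subset $V(H)$.

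(iii) Every contradiction in the proof of (i) comes from a feasible point that differs from $y$ by a nonzero nonnegative combination of $e_j$ and the $d^k$. Under the stated assumptions, such a point has a strictly smaller objective value. □

In the situation of (iii), the tie-breaking rule is irrelevant. Excluding any value of $\pi(\Phi)$ then removes *all* optimal solutions of some MIP with the given data.

### 3.3 Computing the bounds

Let $L_r$ and $U_r$ be the infimum and supremum of $h_r(x)$ subject to the variable bounds. These are the activity bounds of row $r$ with $x_j$ omitted and all variables of $G$ at their anchors. Following the naming in [8], put

$$
\begin{aligned}
\mathrm{MINL}_j&=\min_{r:\,a_r>0}\frac{b_r-L_r}{a_r}, &\qquad \mathrm{MINU}_j&=\min_{r:\,a_r>0}\frac{b_r-U_r}{a_r},\\
\mathrm{MAXL}_j&=\max_{r:\,a_r<0}\frac{b_r-L_r}{a_r}, & \mathrm{MAXU}_j&=\max_{r:\,a_r<0}\frac{b_r-U_r}{a_r}.
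\end{aligned}
$$

**Corollary 1** *Let $G$ be matching, $H=\{h\in\mathbb R^m\mid L\le h\le U\}$ and $V(H)\ne\emptyset$. Then $V(H)=D\cap[\ell_j',u_j']$, where for rising $x_j$*

$$
\ell_j'=\pi\bigl(\max\{\lceil\mathrm{MAXL}_j\rceil_D,\lfloor\mathrm{MINU}_j\rfloor_D\}\bigr),\qquad u_j'=\pi\bigl(\lfloor\mathrm{MINL}_j\rfloor_D\bigr),
$$

*and for falling $x_j$*

$$
\ell_j'=\pi\bigl(\lceil\mathrm{MAXL}_j\rceil_D\bigr),\qquad u_j'=\pi\bigl(\min\{\lfloor\mathrm{MINL}_j\rfloor_D,\lceil\mathrm{MAXU}_j\rceil_D\}\bigr).
$$

*If* (1) *has a least solution, it satisfies these bounds for all $j$ and all matching sets $G$ simultaneously.*

*Proof* The falling case follows by negating $x_j$, and the last statement follows from (3). So let $x_j$ be rising. If $a\le0$, both bounds equal $u_j$, as required. Otherwise, by Theorem 1(ii), it suffices to show that $\Phi$ consists of the $t\in D$ with

$$
\mathrm{MAXL}_j\le t\le\mathrm{MINL}_j\quad\text{and}\quad t\ge\lfloor\mathrm{MINU}_j\rfloor_D. \tag{6}
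$$

If $t\in\Phi$ is obtained from $h\in H$, then $at+L\le at+h\le b$ and $\varphi(h)\ge\mathrm{MINU}_j$. This gives (6).

Conversely, let $t\in D$ satisfy (6), and put $h_r=\min\{U_r,\ b_r-a_rt\}$. We have $b_r-a_rt\ge L_r$ in every row. For $a_r\ne0$ this follows from (6), and for $a_r=0$ it follows from $\Phi\neq\emptyset$. Hence $h\in H$ and $t\in F(h)$. Finally, $\varphi(h)=\max\{\mathrm{MINU}_j,t\}$, so $\lfloor\varphi(h)\rfloor_D=t$. □

Once $G$ and the ordinary row activities are known, the work is linear in $|G|$ and the number of nonzeros in the columns $G\cup\{j\}$. Enlarging $G$ shrinks the intervals $[L_r,U_r]$ and can only improve the bounds.

Theorem 1 also applies to finer information than a box. For instance, $H$ may be the image of the linear programming relaxation of (1) under $x\mapsto h(x)$.

**Corollary 2** *Let $G$ be matching and let $H$ be a polyhedron, given by linear inequalities that may involve auxiliary variables. If $V(H)\ne\emptyset$, then $V(H)$ can be computed by solving at most $2m+1$ linear programs.*

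*Proof* We may assume that $x_j$ is rising and that $a$ has a positive entry. Let $Q=\{(t,h)\mid h\in H,\ at+h\le b\}$. Then

$$
\sup R=\sup_{(t,h)\in Q}t,\qquad \inf R=\min_{r:\,a_r>0}\ \inf_{(t,h)\in Q}\frac{b_r-h_r}{a_r}.
$$

Finite values are attained, so $R$ is closed. This settles the continuous case with at most $m+1$ linear programs.

In the integer case, $R\cap\mathbb Z\subseteq\Phi\subseteq\{\lfloor s\rfloor\mid s\in R\}$. Only the membership of $t_0=\lfloor\inf R\rfloor$ remains to be decided, and only if it is finite. It holds exactly when, for some $r$ with $a_r>0$, there is an $h$ with $(t_0,h)\in Q$ and $h_r>b_r-a_r(t_0+1)$. Maximizing $h_r$ decides this with one linear program per row. □

In Example 1 we have $L=(12,10)$ and $U=(16,12)$, so Corollary 1 gives $1\le x_3\le3$. With any single element of $G$ it leaves the bounds $0\le x_3\le4$ unchanged. Since $h(x)$ lies on the segment from $(12,12)$ to $(16,10)$, Corollary 2 lowers the upper bound further to $8/3$.

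### 3.4 Comparison with pairwise analysis

Let $x_k$ dominate $x_i$, both continuous with finite lower bounds. Use $G=\{i\}$ for $x_k$ and $G=\{k\}$ for $x_i$. The six bounds of [8, Theorem 3] then read

$$
\begin{aligned}
&x_k\le\mathrm{MINL}_k, && x_i\ge\mathrm{MAXL}_i,\\
&x_k\ge\min\{u_k,\mathrm{MAXL}_k\}, && x_i\le\max\{\ell_i,\mathrm{MINL}_i\},\\
&x_k\ge\min\{u_k,\mathrm{MINU}_k\}\ \text{ if }c_k\le0, \qquad&& x_i\le\max\{\ell_i,\mathrm{MAXU}_i\}\ \text{ if }c_i\ge0,
\end{aligned}
$$

except that in the second line [8] uses only rows in which the two coefficients have the same sign.

To recover them, let $Tx$ begin with $(-x_k,x_i)$. Then $e_k-e_i$ is improving, $x_k$ is rising if $c_k\le0$, and $x_i$ is falling if $c_i\ge0$. The finiteness assumption in [8] gives $u_k<\infty$ and a row in which both coefficients are positive, so the local problem has a compact feasible region. In any optimal solution we may thus replace $(x_k,x_i)$ by the least solution of the local problem. The last two lines now follow from Corollary 1, and the first line consists of ordinary activity bounds.

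Other reductions are special cases as well. For $G=\emptyset$, Corollary 1 combines ordinary and dual bound strengthening [1]. For continuous singleton columns of one row, with rates given by the ratios of their coefficients, the stuffing condition of [8, Theorem 1] is $\mathrm{MINU}_j\ge u_j$.

The new bounds come with a guarantee on the size of the presolved problem. Write $k\succ i$ if $e_k-e_i$ is improving. This is a strict partial order.

**Theorem 2** *Let* (1) *be feasible, with variables that are all continuous or all integer and have finite bounds $\ell_k<u_k$. Suppose that each index is $\succ$-incomparable with at most $\nu$ others, and that $\Delta\ge1$ satisfies*

$$
|a_{rk}|(u_k-\ell_k)\le\Delta\,|a_{ri}|(u_i-\ell_i)\quad\text{for all } r,k,i\text{ with }a_{ri}\ne0 .
$$

*Apply Corollary 1 once to each $j$, using the original bounds and $G=\{k\mid k\succ j\text{ or }j\succ k\}$. Then at most $4\nu(\Delta+1)+4$ variables remain unfixed. If $\nu=0$, all variables are fixed.*

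*Proof* If $\nu=0$, then $H$, and hence $V(H)$, is a single point. In general, negating all variables reverses $\succ$ and exchanges rising and falling variables. It therefore suffices to bound the number of unfixed rising variables by $2\nu(\Delta+1)+2$.

List the indices in a linear extension of $\succ$, dominating ones first. Let $j$ and $i$ be the first and last indices of unfixed rising variables. Let $M$ be the set of at most $2\nu$ indices incomparable with $j$ or with $i$, and let $S=\{k\mid j\succ k\succ i\}$. Every index listed strictly between $j$ and $i$ lies in $M\cup S$. It remains to prove $|S|\le2\nu\Delta$. We may assume $S\ne\emptyset$, so $j\succ i$.

As $x_j$ is unfixed, $\mathrm{MINU}_j<u_j$. Hence there are a row $r$ with $a_{rj}>0$ and a point $x\in[\ell,u]$ such that

$$
(Ax)_r>b_r,\qquad x_k=u_k\ \text{ for }k\succeq j,\qquad x_k=\ell_k\ \text{ for }j\succ k.
$$

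As $x_i$ is unfixed, $\mathrm{MINL}_i>\ell_i$. Since $a_{ri}\ge a_{rj}>0$, there is an $x'\in[\ell,u]$ such that

$$
(Ax')_r<b_r,\qquad x'_k=u_k\ \text{ for }k\succ i,\qquad x'_k=\ell_k\ \text{ for }i\succeq k.
$$

The two points agree outside $M\cup S$. For $k\in S$ we have $x'_k-x_k=u_k-\ell_k$ and $a_{rk}>0$. If $\mu$ is the smallest nonzero value of $|a_{rk}|(u_k-\ell_k)$ in row $r$, then

$$
0>(Ax')_r-(Ax)_r\ge|S|\mu-2\nu\Delta\mu .\qquad\square
$$

Repeating an analysis of few columns cannot give such a guarantee.

*Example 2* Let $n$ be a multiple of three and let the variables be all binary or all continuous in $[0,1]$. Let $c_1<\dots<c_n<0$, and in every row let $1\le a_{r1}\le\dots\le a_{rn}\le2$ and $b_r=2n/3$. Here $\nu=0$, so Corollary 1 solves the problem.

Now select at most $n/3$ columns. In every row, the activity range of the other columns contains $0$ and $2n/3$. If these activities are all $0$, the unique optimal choice sets every selected variable to $1$. If they are all $2n/3$, the only feasible choice sets every selected variable to $0$. Hence no valid method that sees at most $n/3$ columns, and only the activity ranges of the others, can tighten any bound, however often it is applied.

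## 4 Mixed variable types

We now drop the assumption that $G$ is matching. Let $G\cup\{j\}$ contain an integer variable. If $j\notin I$, set $q=1$. If $j\in I$, assume that the rates of the integer variables in $G$ are rational, and let $q\ge1$ be a common denominator. With the convention $\lambda_j=1$, put

$$
\delta=q\cdot\max\{|\lambda_k|\mid k\in(G\cup\{j\})\cap I\}.
$$

For unscaled dominance between variables of arbitrary types, we can take $\delta=1$. The following estimate does not depend on the number of rows or on the size of $G$. Its proof uses the partial-sum argument familiar from Gomory's group relaxation [11].

**Theorem 3** *If $x_j$ is rising and $y$ is the least solution of $P(h)$, then $|y_j-\pi(\varphi(h))|<\delta$.*

*Proof* In place of (4) we claim

$$
y_j-\delta\ge\ell_j\ \Rightarrow\ S^-<\delta,\qquad y_j+\delta\le u_j\ \Rightarrow\ S^+<\delta. \tag{7}
$$

We prove the first implication, considering only $k\in G$ with $\lambda_k<0$. The second is symmetric.

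Let $j\notin I$. If some $\xi_k>0$, the single entry $\eta_k$ defines an exchange, where $\eta_k=1$ for $k\in I$ and $\eta_k>0$ is small otherwise. Thus $S^-=0$.

Let $j\in I$. Then $\delta$ is an integer and $\delta\ge q$. The continuous variables contribute less than $1$ to $S^-$, since otherwise they would support an exchange with $\sum|\lambda_k|\eta_k=1$.

Suppose that the $\xi_k$ of the integer variables sum to at least $q$. Form a list of $q$ integers $q|\lambda_k|$, using each $k$ at most $\xi_k$ times. Two of its $q+1$ partial sums are congruent modulo $q$. The terms between them define a nonzero integral $\eta$ with $0\le\eta\le\xi$ for which $\sum|\lambda_k|\eta_k$ is an integer not exceeding $\delta$. This is an exchange, which is impossible. Hence these $\xi_k$ sum to at most $q-1$, and

$$S^-<1+(q-1)\delta/q\le\delta.$$

This proves (7).

Put $t=\pi(\varphi(h))$. If $y_j\ge t+\delta$, then (7) and (2) give $v>y_j-\delta\ge t\ge\varphi(h)$, contradicting $v\in F(h)$. If $y_j+\delta\le t$, they give $v<y_j+\delta\le t\le\varphi(h)$. Since $y_j+\delta\in D\cap[\ell_j,u_j]$, Lemma 1(ii) shows that $\bar y(y_j+\delta)$ is feasible and precedes $y$, a contradiction. □

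**Corollary 3** *Let $x_j$ be rising, $\delta=1$, $H$ convex and $V(H)\ne\emptyset$. Let $t^-$ and $t^+$ be the infimum and supremum of $\pi(R)$, and put*

$$
[\ell_j'',u_j'']=\begin{cases}
\bigl[\lfloor t^-\rfloor,\ \lceil t^+\rceil\bigr] & \text{if } j\in I,\\[2pt]
\bigl[\pi(\min\{t^-,u_j-1\}),\ \pi(\max\{t^+,\ell_j+1\})\bigr] & \text{if } j\notin I.
\end{cases}
$$

*Then $\ell_j''\le\inf V(H)\le\ell_j''+1$ and $u_j''-1\le\sup V(H)\le u_j''$.*

*Proof* For $j\in I$, the inclusion $V(H)\subseteq[\ell_j'',u_j'']$ is immediate from Theorem 3. For $j\notin I$, let $y$ be the least solution of $P(h)$ with $h\in H$. If $\varphi(h)\in[\ell_j,u_j]$, then $y_j=\varphi(h)$ by Lemma 1(ii). If $\varphi(h)<\ell_j$, then $t^-=\ell_j$, and $\ell_j\le y_j<\ell_j+1$ by Theorem 3. The case $\varphi(h)>u_j$ is symmetric. This proves the inclusion.

If $R$ misses $[\ell_j,u_j]$, then $\pi(R)$ consists of one of the two bounds. Thus $u_j''-\ell_j''\le1$, and the claim follows from $V(H)\ne\emptyset$.

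Otherwise, $\pi(R)=R\cap[\ell_j,u_j]$ is an interval. Every $t\in D\cap\pi(R)$ belongs to $V(H)$. Indeed, if $F(h)\neq\emptyset$ and $\varphi(h)=t$, then $\bar y(t)$ is feasible for $P(h)$, and it is the least solution by Lemma 1(ii). For $j\notin I$ this finishes the proof, as $\ell_j''\ge t^--1$ and $u_j''\le t^++1$. For $j\in I$ there are two cases. If $\pi(R)$ contains no integer, then $u_j''-\ell_j''\le1$. If it does, its integers have infimum at most $\lfloor t^-\rfloor+1$ and supremum at least $\lceil t^+\rceil-1$. □

If $H$ is a box, $t^-$ and $t^+$ are the bounds of Corollary 1 without rounding. If $H$ is a polyhedron, they are found as in the proof of Corollary 2.

## 5 Incomparable columns

For continuous variables, the analysis can include columns that are in no dominance relation with $x_j$. Move an arbitrary set $J$ of indices from $N$ into the local problem. The resulting problem $P_J(h)$ has the additional variables $y_k$, $k\in J$, with their costs and bounds, and the additional term $\sum_{k\in J}A_{\cdot k}y_k$ in its constraints. Define $V_J(H)$ as in Definition 2.

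**Theorem 4** *Let the variables in $G\cup J\cup\{j\}$ be continuous, let those in $J$ have finite bounds, and let $\nu=|J|$. If $H$ is a polyhedron and $V_J(H)\ne\emptyset$, then $V_J(H)$ is an interval. It can be computed from at most $2\binom{m+2\nu}{\nu+1}$ linear programs, and hence in polynomial time for fixed $\nu$ and arbitrary $|G|$.*

*Proof* We may assume that $x_j$ is rising. If $a\le0$, then $e_j$ is improving and $V_J(H)=\{u_j\}$. So let $a$ have a positive entry. Obtain $P'(h)$ from $P_J(h)$ by fixing the variables of $G$ at their anchors and deleting the bounds of $y_j$. This linear program has $\nu+1$ variables and $m+2\nu$ inequalities.

We first use the standard decomposition of parametric linear programming. A basis $B$ is a set of $\nu+1$ linearly independent inequalities, with coefficient matrix $M_B$. Its basic point $w^B(h)$ is affine in $h$. Call $B$ *good* if $0\lhd g$ for every column $g$ of $-M_B^{-1}$. Every feasible point is $w^B(h)$ plus a nonnegative combination of these columns. So if $B$ is good and $w^B(h)$ is feasible, then $w^B(h)$ is the least solution of $P'(h)$.

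Such a basis exists whenever $P'(h)$ is feasible. To see this, consider the objective $\gamma(x)=c^Tx+\sum_{s\ge1}\varepsilon^s(Tx)_s$. For small $\varepsilon>0$, its sign agrees with the lexicographic sign on $-e_j$ and on the finitely many columns of all matrices $-M_B^{-1}$. The recession cone of $P'(h)$ is contained in the ray spanned by $-e_j$. Hence minimizing $\gamma$ yields a primal and dual feasible basis, and this basis is good.

The convex set of all $h\in H$ for which $P'(h)$ is feasible is therefore covered by the polyhedra

$$H_B=\{h\in H\mid w^B(h)\text{ is feasible}\},\qquad B\text{ good}.$$

On each of them the least solution $w(h)$ of $P'(h)$ is affine. Thus $w$ is continuous, and the range $\Psi$ of $w_j$ is an interval. It is found by minimizing and maximizing $w^B_j$ over each $H_B$.

It remains to prove $V_J(H)=\pi(\Psi)$. If $y$ is feasible for $P_J(h)$, then $y+\sum_{k\in G}\xi_kd^k$ is feasible for $P'(h)$, so $w(h)\unlhd y$. Consequently, $w(h)$ is the least solution of $P_J(h)$ whenever $w_j(h)\in[\ell_j,u_j]$.

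Now let $y$ be the least solution of $P_J(h)$ and write $w=w(h)$. If $y_j>\pi(w_j)$, then $y_j>\ell_j$, and $y_j>w_j$ by (2). The point $w$ satisfies all constraints of $P_J(h)$ except possibly the bounds of $y_j$. For small $\theta>0$, the point $y+\theta(w-y)$ is thus feasible and precedes $y$, a contradiction. The case $y_j<\pi(w_j)$ is symmetric.

We obtain $\Psi\cap[\ell_j,u_j]\subseteq V_J(H)\subseteq\pi(\Psi)$, and equality follows as after (5). □

## 6 Complexity results

Theorem 1(ii) requires equal types, unit rates between integer variables, and a convex set $H$. Dropping any one of these conditions makes the exact analysis NP-hard. So does passing from continuous to binary variables in Theorem 4.

**Theorem 5** *Let $p\ge2$ be a fixed integer. The following tasks are NP-hard, even if $c_j<0$ and $c^Td^k<0$ for all $k\in G$.*

(i) *Distinguish $V(H)=\{0\}$ from $V(H)=\{1-1/p\}$, where $x_j$ is continuous, the variables in $G$ are binary with rate $-1$, and $|H|=1$.*

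(ii) *Distinguish $V(H)=\{0\}$ from $V(H)=\{p-1\}$, where $x_j$ is integer, the variables in $G$ are binary with rate $-p$, and $|H|=1$.*

(iii) *Decide whether $1\in V(H)$, where $x_j$ is binary, the variables in $G$ are continuous, and $H$ is a box.*

(iv) *Decide whether $0\in V(H)$, where all variables are binary, all rates are $-1$, and $|H|=2$. The same holds for $V_J(H)$ with $|J|=|H|=1$.*

*Proof* It is NP-hard to decide whether the stability number $\alpha$ of a nonempty graph $(W,E)$ is at least a given $\kappa\ge2$ [14]. Adding $\kappa-1$ pairwise nonadjacent vertices, each joined to all old vertices, does not change the answer. We may therefore assume that $\alpha\ge\kappa-1$, that $\kappa\le|W|$, and that no vertex is isolated. We write $t$ for $y_j$ and describe $H$ through the right-hand sides of the local problem.

(i) Consider

$$
\begin{aligned}
\min\ &-t-2\sum_{w\in W}y_w\\
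\text{s.t. }& t+y_w+y_{w'}\le2-1/p\qquad(ww'\in E)\\
& t-\sum_{w\in W}y_w\le1-\kappa\\
& t\in[0,1],\quad y\in\{0,1\}^W .
\end{aligned}
$$

Each $y_w$ is comparable with $t$, with anchor $1$ and rate $-1$. The feasible $y$ are the incidence vectors of stable sets of size at least $\kappa-1$, and optimal solutions use maximum stable sets. If $\alpha=\kappa-1$, the last row forces $t=0$. If $\alpha\ge\kappa$, the optimal value of $t$ is $1-1/p$, because every selected vertex lies on an edge.

(ii) In (i), substitute $t=t'/p$ with $t'\in\{0,\dots,p\}$.

(iii) For right-hand sides $\beta_{wf}\in[0,1]$, consider

$$
\begin{aligned}
\min\ &-\left(2\kappa+\tfrac12\right)t+2\sum_{w\in W}y_w-\sum_{f\in E}y_f\\
\text{s.t. }&(\kappa+1)t-\sum_{w\in W}y_w+\sum_{f\in E}y_f\le1\\
&y_w+y_f\le\beta_{wf}\qquad(w\in f\in E)\\
&t\in\{0,1\},\quad y\in[0,1]^{W\cup E}.
\end{aligned}
$$

Take all anchors equal to $0$, and rates $\lambda_w=-1/(\kappa+1)$ and $\lambda_f=1/(\kappa+1)$. No direction $d^k$ increases a row. Each has negative cost, because $\kappa+1<2\kappa+\frac12<2(\kappa+1)$. The origin is always feasible. A feasible point with $t=1$ satisfies $\sum_wy_w\ge\kappa+\sum_fy_f$, and so costs at least $-\frac12$.

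Suppose that $S$ is a stable set of size $\kappa$. Put $\beta_{wf}=1$ for $w\in S$ and $\beta_{wf}=0$ otherwise. Every edge has an end outside $S$, so all $y_f$ vanish, and points with $t=0$ have nonnegative cost. Setting $t=1$ and $y_w=1$ for $w\in S$ costs $-\frac12$. Hence $1\in V(H)$.

Suppose instead that $\alpha=\kappa-1$, and let $(1,y)$ be feasible for some $\beta$. For every vertex set, its size minus the number of edges inside it is at most $\alpha$, since deleting one end of each such edge leaves a stable set. Apply this to $\{w\mid y_w\ge\theta\}$ and integrate over $\theta\in(0,1]$. We get

$$
\sum_{ww'\in E}\min\{y_w,y_{w'}\}\ \ge\ \sum_{w\in W}y_w-\alpha\ \ge\ 1 .
$$

Choose values $0\le y'_{ww'}\le\min\{y_w,y_{w'}\}$ that sum to $1$, and set $t$ and all vertex variables to $0$. This point is feasible for the same $\beta$ and costs $-1$. Thus no optimal solution has $t=1$.

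(iv) For $\beta\in\{1,3\}$, consider the binary program

$$
\min\Bigl\{-t-2\sum_{w\in W}y_w\ \Bigm|\ t+y_w+y_{w'}\le\beta\ \ (ww'\in E),\ \ -\sum_{w\in W}y_w\le-\kappa\Bigr\},
$$

with anchors $1$ and rates $-1$. For $\beta=3$, the all-ones point is the unique optimum. For $\beta=1$, the choice $t=1$ forces $y=0$ and is infeasible, while a feasible point with $t=0$ exists exactly when $\alpha\ge\kappa$. So $0\in V(H)$ if and only if $\alpha\ge\kappa$.

For the last statement, replace $\beta$ by $1+2s$, where $s$ is a new binary variable of cost $2|W|+2$ that forms the set $J$. Feasible points with $s=1$ have positive cost, and those with $s=0$ have negative cost. Hence the optimal value of $t$ is $0$ if and only if $\alpha\ge\kappa$. □

By (i) and (iii), no polynomial algorithm can replace the constant $1$ in Corollary 3 by a smaller one unless P = NP, whether $x_j$ is continuous or integer. The instances in (i) and (ii) have $\pi(\varphi(h))=0$, with $\delta=1$ and $\delta=p$, respectively. They show that the distance in Theorem 3 can come arbitrarily close to $\delta$ for continuous $x_j$, and can equal $\delta-1$ for integer $x_j$.

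## 7 Conclusions

For matching sets of comparable columns, predictive bound analysis has an exact form. One places all comparable variables at their anchors, solves the remaining problem in one variable without its bounds, and projects the answer onto those bounds. For every convex description of the other columns, the resulting bounds are best possible under the chosen tie-breaking rule. When the relevant cost inequalities are strict, they are best possible under any rule.

Unscaled dominance between different variable types costs at most one unit, and no polynomial algorithm can guarantee a smaller constant unless P = NP. For continuous variables and polyhedral information, exact bounds remain computable in polynomial time with a fixed number of bounded incomparable continuous columns.

These results are theoretical. We have not implemented the bounds, and their effect on solving times remains to be measured.
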